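\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\title{Pairwise exchange approach to controllability metrics maximization under sparsity constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control node scheduling maximizes a metric of the controllability Gramian while limiting the active time of each node and the number of nodes active at once. Ohtsuka, Ikeda and Kashima showed by a matrix Pontryagin principle that this problem has the same solutions as its $L^1/l^1$ relaxation. The theorem requires a continuously differentiable metric, an integer bound on the number of active nodes, and switching functions that are non-constant, together with their pairwise differences, at each relaxed solution. We give a short proof that uses one explicit variation and no maximum principle or multiplier theorem.
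\end{abstract}

\noindent\textit{Keywords:} sparse optimal control, control node scheduling, controllability Gramian, exact relaxation

\section{Introduction}

Sparsity constraints arise in network control when only a few nodes can be driven at once, each for a limited time. The task is then to decide which nodes to drive, and when, so that a metric of the controllability Gramian is as large as possible. This task is combinatorial, and it is usually relaxed by letting the on/off variables range over $[0,1]$. One must then show that the relaxation does not change the solutions.

For the trace metric and a single bound on the total active time, \citet{IK18} gave a sufficient condition for this equivalence, and \citet{Ols19} described the solutions by rearrangement. \citet{ISK22} treated the trace under both node-wise $L^0$ constraints and a pointwise $l^0$ constraint. They observed that the rearrangement description fails in that setting, and used Pontryagin's maximum principle. \citet{OIK22} extended the equivalence to continuously differentiable metrics. Their proof applies a matrix maximum principle to an augmented Lyapunov equation. It then computes a limiting normal cone, solves the adjoint equation, excludes the abnormal multiplier, and sorts the switching functions. The maximum principle is still the tool used for discreteness in the recent work of \citet{IK27} on a related placement problem.

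This paper proves the theorem of \citet{OIK22} without any of those steps. As in their proof, the bound on the number of active nodes is an integer, and the non-constancy condition is imposed at each relaxed solution. We regard unused capacity as one more node and exchange activity between two nodes. For a suitable exchange, the derivative of the metric is the integral of a weighted square, and its vanishing shows that the two nodes are almost never fractional at the same time. Since the activities sum to an integer, one node cannot be fractional alone. Beyond elementary calculus and integration, the proof needs only the fact that a nonzero analytic function has isolated zeros.

The ingredients have precedents. Two-sided variations that preserve integrals are classical in bang-bang theory \citep{Lin66,Art80}. Exchanging mass between fractional coordinates with an integer total is the idea of pipage rounding \citep{AS04}. Analyticity is used as in \citet{ISK22}, and the final passage from discreteness to equivalence is the one in that paper and in \citet{OIK22}. The contribution here is the direct proof of discreteness.

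Section~\ref{sec:pre} recalls the system and its Gramian. Section~\ref{sec:method} states the two problems, proves their equivalence, and examines the assumptions. Section~\ref{sec:con} concludes.

\subsection*{Notation}
For a vector $a$, $\|a\|_{l^0}$ is the number of its nonzero entries and $\|a\|_{l^1}=\sum_j|a_j|$. For a measurable $f:[0,T]\to\R$, $\|f\|_{L^0}$ is the Lebesgue measure of $\{t:f(t)\ne0\}$ and $\|f\|_{L^1}=\int_0^T|f|\,dt$. Functions that agree almost everywhere are identified. The gradient $\nabla K$ of a function of a matrix is taken with respect to the inner product $(X,Y)=\mathrm{Tr}(X^\top Y)$. We write $d(s)$ for the distance from $s\in\R$ to the nearest integer.

\section{Preliminary}\label{sec:pre}

Fix $T>0$, $A\in\R^{n\times n}$ and $B=[b_1,\dots,b_p]\in\R^{n\times p}$. A measurable schedule $v:[0,T]\to\{0,1\}^p$ selects the active inputs of the system
\[
 \dot x(t)=Ax(t)+BV(t)u(t),\qquad V(t)=\mathrm{diag}(v(t)).
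\]
Put $z_j(t)\triangleq e^{A(T-t)}b_j$. Since $v_j^2=v_j$, the controllability Gramian on $[0,T]$ is
\begin{equation}\label{eq:G}
 G(v)\triangleq\sum_{j=1}^p\int_0^T v_j(t)\,z_j(t)z_j(t)^\top dt .
\end{equation}
We use the same linear formula when $v(t)\in[0,1]^p$. By variation of constants, $G(v)$ is the value at $T$ of the solution of
\[
 \dot G_c=AG_c+G_cA^\top+BVB^\top,\qquad G_c(0)=0.
\]
The problems below are therefore Problems~1 and~2 of \citet{OIK22}.

\section{Proposed method}\label{sec:method}

\subsection{Problem formulation and relaxation}

Let $K:\R^{n\times n}\to\R$ be continuously differentiable, let $\alpha_1,\dots,\alpha_p>0$, and let $\beta$ be a positive integer. Put $J(v)\triangleq K(G(v))$. The metric $K$ need not be concave or monotone.

\begin{prob}[Main problem]\label{p:main}
Maximize $J$ over the set $\V_0$ of measurable $v$ satisfying
\[
 v(t)\in\{0,1\}^p,\qquad \|v_j\|_{L^0}\le\alpha_j,\qquad \|v(t)\|_{l^0}\le\beta
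 \qquad\text{for all $t$ and $j$.}
\]
\end{prob}

\begin{prob}[Relaxed problem]\label{p:rel}
Maximize $J$ over the set $\V_1$ of measurable $v$ satisfying
\[
 v(t)\in[0,1]^p,\qquad \|v_j\|_{L^1}\le\alpha_j,\qquad \|v(t)\|_{l^1}\le\beta
 \qquad\text{for all $t$ and $j$.}
\]
\end{prob}

We write $\V_0^*$ and $\V_1^*$ for the respective sets of maximizers. The two lists of constraints agree on binary schedules, so $\V_0$ consists of those $v\in\V_1$ that are binary almost everywhere (set $v=0$ on the exceptional null set).

The \emph{switching functions} of $v\in\V_1$ are
\begin{equation}\label{eq:q}
 q_j(t)\triangleq z_j(t)^\top\,\nabla K(G(v))\,z_j(t)
 =\bigl(\nabla K(G(v)),\,z_j(t)z_j(t)^\top\bigr),\qquad j=1,\dots,p.
\end{equation}
Like the entries of $z_j$, they are real analytic on $\R$. We call $v$ \emph{nondegenerate} if no $q_j$, and no $q_i-q_j$ with $i\ne j$, is constant on $[0,T]$. This is the condition of \citet{OIK22}.

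\subsection{Discreteness and equivalence}\label{sec:proof}

The next two results are Theorems~1 and~2 of \citet{OIK22}. Local optimality refers to the $L^\infty$ norm of $v$. It is implied by local optimality with respect to the $L^1$ norm of $v$ or the uniform norm of the trajectory $G_c$, so those cases are included.

\begin{theorem}[discreteness]\label{th:disc}
Let $K$ be continuously differentiable and $\beta$ a positive integer. Every nondegenerate local maximizer $v$ of Problem~\ref{p:rel} satisfies $v(t)\in\{0,1\}^p$ almost everywhere.
\end{theorem}

\begin{proof}
Add an idle node by setting $v_0\triangleq\beta-\sum_{k=1}^p v_k$, $z_0\triangleq0$ and $q_0\triangleq0$. The $l^1$ constraint now reads $v_0\ge0$, and nondegeneracy says that $q_i-q_j$ is non-constant whenever $0\le i<j\le p$. Fix such a pair and put
\[
 w(t)\triangleq\min\{d(v_i(t)),\,d(v_j(t))\},\qquad g(t)\triangleq q_i(t)-q_j(t)-c,
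\]
where the constant $c$ is chosen so that $\int_0^T wg\,dt=0$. (If $\int_0^T w\,dt=0$, any $c$ will do.) Define $v^\eps$ by
\[
 v_i^\eps\triangleq v_i+\eps wg,\qquad v_j^\eps\triangleq v_j-\eps wg,\qquad
 v_k^\eps\triangleq v_k\quad(k\ne i,j).
\]
This exchange preserves the sum $v_0+\dots+v_p=\beta$ and the integral of every component. If $|\eps|\max_{[0,T]}|g|\le1$, no component moves by more than its distance to the nearest integer, so the bounds $v_0\ge0$ and $0\le v_k\le1$ $(k\ge1)$ are preserved as well. Thus $(v_1^\eps,\dots,v_p^\eps)\in\V_1$ for all small $\eps$ of either sign. Local optimality, \eqref{eq:G}, \eqref{eq:q} and the choice of $c$ give
\begin{equation}\label{eq:key}
 0=\frac{d}{d\eps}J(v^\eps)\Big|_{\eps=0}
  =\int_0^T wg\,(q_i-q_j)\,dt=\int_0^T wg^2\,dt .
\end{equation}
The function $g$ is analytic on $\R$ and non-constant, so it has finitely many zeros in $[0,T]$. Since $w\ge0$, it follows that $w=0$ almost everywhere.

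This holds for each of the finitely many pairs. Hence, for almost every $t$, at most one of $v_0(t),\dots,v_p(t)$ is not an integer. Their sum is the integer $\beta$, so all of them are integers.
\end{proof}

\begin{theorem}[equivalence]\label{th:eq}
Let $K$ be continuously differentiable and $\beta$ a positive integer. If $\V_1^*$ is nonempty and each of its elements is nondegenerate, then $\V_0^*=\V_1^*$.
\end{theorem}

\begin{proof}
Theorem~\ref{th:disc} gives $\emptyset\ne\V_1^*\subset\V_0\subset\V_1$. The two problems therefore have the same maximum value, and $\V_0^*=\V_0\cap\V_1^*=\V_1^*$.
\end{proof}

\subsection{Remarks on the assumptions}

The proof of the equivalence is complete, and it does not depend on this subsection.

Our statements make explicit two conventions of \citet{OIK22}. That paper asks only for $\beta>0$, but its proof selects the $\beta$ largest entries of a list, so $\beta$ is an integer there. Also, its proof establishes discreteness for the solution at which the $q_j$ are evaluated, so the hypothesis is used at each solution. The theorem is false if either convention is dropped.

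\begin{example}
Let $n=p=1$, $A=1/2$, $B=1$ and $T=\alpha_1=\log3$. Then $q_1(t)=K'(G(v))e^{T-t}$, and a constant schedule $v\equiv s$ has $G(v)=2s$.
\begin{enumerate}
\item[(a)] Take $K(X)=X$ and the non-integer bound $\beta=1/2$. Every schedule is nondegenerate, but $\V_0^*=\{0\}$ and $\V_1^*=\{1/2\}$.
\item[(b)] Take $K(X)=-X(X-1)^2$ and $\beta=1$. Then $J\le0$ on $\V_1$, with equality at $v\equiv0$ and at $v\equiv1/2$. The first of these maximizers is nondegenerate, since $K'(0)=-1$, but the second is not binary.
\end{enumerate}
\end{example}

On the other hand, standard arguments show that $\V_1^*$ is never empty, and that for a concave metric it suffices to check one solution. The first argument is weak compactness, used in a similar setting by \citet{IK27}. The second is the constancy of the gradient on the solution set of a convex program \citep{Man88}.

\begin{proposition}
Let $K$ be continuously differentiable and $\beta$ a positive integer. Then $\V_1^*\ne\emptyset$. If, moreover, $K$ is concave and some $v\in\V_1^*$ is nondegenerate, then $\V_0^*=\V_1^*=\{v\}$.
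\end{proposition}

\begin{proof}
The set $\V_1$ contains $0$ and is bounded, closed and convex in $L^2([0,T];\R^p)$, so it is weakly compact. The entries of $G$ are bounded linear functionals. Hence $J$ is weakly continuous and attains its maximum on $\V_1$.

For the second claim, take any $v'\in\V_1^*$ and put $M\triangleq\nabla K(G(v))$. By concavity, the segment from $v$ to $v'$ lies in $\V_1^*$. Differentiating $J$ along it at $v$ gives $(M,G(v')-G(v))=0$. The concave function $X\mapsto K(X)-(M,X)$ has zero gradient at $G(v)$, so it is maximal there. It takes the same value at $G(v')$, so its gradient vanishes there too, that is, $\nabla K(G(v'))=M$. Thus every element of $\V_1^*$ has the same switching functions as $v$, and Theorem~\ref{th:eq} applies. Finally, $v$, $v'$ and $(v+v')/2$ are all binary almost everywhere, which forces $v'=v$.
\end{proof}

\section{Conclusion}\label{sec:con}

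For a continuously differentiable metric, an integer bound $\beta$ and nondegenerate relaxed solutions, the equivalence between sparse node scheduling and its relaxation follows from the single identity~\eqref{eq:key}. The dynamics enter only through the linearity of the Gramian in the schedule and the analyticity of the switching functions. The proof by the maximum principle also yields a threshold rule for the optimal schedule in terms of multipliers. That rule is not part of the equivalence theorem, and the present argument neither uses nor derives it.

\end{document}
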